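# Exact failure sets of basis pursuit in structured sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of columns of a structured matrix that basis pursuit (BP) can never select is considered. Marmary and Grussler gave a sufficient test for membership in this set and proved that it is unimodal when the matrix and its forward difference are variation bounding. Under the same assumptions, we show that the complete set is a single interval and that a change of basis makes the test necessary and sufficient. For controllability matrices, we locate this set from the poles, without any sign assumption and with an error of optimal order. For stable systems, we also prove that separated sparse inputs ahead of the set are recovered. For positive poles, we determine the second-order term of the critical index, which involves a universal constant attached to the Airy function. In a fuel-optimal control problem where the earlier test detects no failure, at least 230 of the 500 columns turn out to be unusable.

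## 1 Introduction

Sparse solutions of linear equations are sought in compressed sensing [3] and in optimal control [4], where each vanishing entry saves an actuation. Given $V=[v_1\ \cdots\ v_n]\in\mathbb R^{m\times n}$ of rank $m$ and $y\in\mathbb R^m$, the task is

$$\text{minimize } \|u\|_{\ell_0}\quad\text{subject to } Vu=y, \tag{$\ell_0$}$$

where $\|u\|_{\ell_0}$ counts the non-zero entries. Its usual convex substitute is basis pursuit [2]:

$$\text{minimize } \|u\|_{1}\quad\text{subject to } Vu=y. \tag{BP}$$

A guiding instance is to steer $x(t+1)=Ax(t)+bu(t)$ to the origin in $N$ steps. Here

$$V=\mathcal C^N(A,b):=\begin{bmatrix}b&Ab&\cdots&A^{N-1}b\end{bmatrix},\qquad y=-A^Nx(0),$$

and column $k$ multiplies $u(N-k)$. The columns are strongly correlated, so guarantees based on incoherence say little.

Marmary and Grussler [1] studied when (BP) must fail. They showed that column $k$ is never selected if

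$$p_k:=\big\|[v_1\ \cdots\ v_m]^{-1}v_k\big\|_1<1. \tag{1}$$

Their main results state that $p$ is log-concave beyond index $m$ for sign-consistent controllability matrices [1, Theorem 3], and unimodal whenever $V^{\mathsf T}$ and its forward difference are variation bounding [1, Theorem 4]. The indices satisfying (1) can then be found by bisection. However, (1) is only sufficient, and it can miss every unusable column (see Example 1).

In this study, we describe the whole set of unusable columns.

- Under the assumptions of [1, Theorem 4], the set is an interval, and (1) becomes exact when the first $m$ columns are replaced by $m$ suitable ones (Theorem 1).
- For every stable controllable system, including those with complex poles, the interval starts within $O(W)$ of $\Gamma$, where $\Gamma$ and $W$ are explicit functions of the poles. Separated inputs before this window are recovered (Theorem 2). Corollary 1 treats unstable systems.
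- For poles in a compact subset of $(0,1)$, we identify the asymptotic position of the critical index inside the window (Theorem 3).

Related quantities appear in other fields. For stable systems, the critical index is closely tied to the number of constraints that define a maximal output admissible set [5]. Ossareh and Kolmanovsky [6] bound that number from above, and for symmetric constraints their first method is the test $p_k\le1$. Our measure of failure is also the norm of $z^{k-1}$ in a quotient of the Wiener algebra. Following Nikolski [7], Szehr, Reeb and Wolf [8] bounded this norm from above by means of Blaschke products. Our upper bound starts from their framework, but its constant is independent of the dimension and the poles. For one repeated pole, Szehr and Zarouf [9] found a transition of width $m^{1/3}$ in the Taylor coefficients of the Blaschke product, and they used these coefficients as dual test sequences. We borrow the latter idea, as well as the interpolation scheme of Candès and Fernandez-Granda [11] and a maximum principle argument from the theory of weighted polynomials [10].

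Section 2 collects the tools, Section 3 states the results, and Section 4 revisits the control examples of [1]. We conclude in Section 5. The proofs of the main results are in the appendix.

## 2 Preliminaries

### 2.1 Notations

We write $(k:l)=\{k,\dots,l\}$ and call such sets intervals. The matrix $V_J$ consists of the columns indexed by $J$, and $U=\{V^{\mathsf T}c: c\in\mathbb R^m\}$ is the row space. Further, $\mathbf 1$ is the all-ones vector, $e_k$ is a unit vector, $a^+=\max\{a,0\}$, and $(\Delta f)_k=f_{k+1}-f_k$. A vector is *unimodal* if it is first non-decreasing and then non-increasing. The letter $C$ denotes positive absolute constants, which may change from line to line.

### 2.2 Dual Minimum Norm Problem

We use two standard facts [3, 13]. First, a feasible $u$ solves (BP) if and only if some $f\in U$ with $\|f\|_\infty\le1$ equals $\operatorname{sign}(u)$ on the support of $u$. We call $f$ a *certificate*. Second, the solution is unique if, in addition, $|f_k|<1$ off the support and the columns on the support are independent.

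Define

$$q_k:=\min\{\|u\|_1:Vu=v_k\}=\max\{f_k: f\in U,\ \|f\|_\infty\le1\}\le 1 \tag{2}$$

and the *failure set* $\mathcal F:=\{k:q_k<1\}$.

**Lemma 1.** *If $k\in\mathcal F$, then every solution of (BP), for every $y$, has $u_k=0$. If $k\notin\mathcal F$, then $e_k$ solves both (BP) and $(\ell_0)$ for $y=v_k$.*

Indeed, if $Vw=v_k$, $\|w\|_1<1$ and $u_k\ne0$, then $u+u_k(w-e_k)$ is feasible and has smaller norm than $u$. The second claim is immediate. Since $q_k\le p_k$, the test (1) detects a subset of $\mathcal F$.

### 2.3 Linear Time-Invariant Discrete-Time Systems

Let $(A,b)$ be real and controllable, with poles (eigenvalues) $\lambda_1,\dots,\lambda_m$. Suppose that it is *stable*, i.e., all $|\lambda_j|<1$. Let $U_\infty$ be the space of sequences $f(t)=cA^tb$, $t\ge0$, and put

$$Q(t):=\max\{f(t):f\in U_\infty,\ \|f\|_\infty\le1\}.$$

Since $U_\infty$ is invariant under left shifts, $Q$ is non-increasing. It tends to zero by stability. The *critical index* is $\tau:=\min\{t:Q(t)<1\}$.

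**Lemma 2.** *If $V=\mathcal C^N(A,b)$ with $N\ge m$, then $q_k=Q(k-1)$ and $\mathcal F=(\tau+1:N)$.*

To see this, note that each non-zero $f\in U_\infty$ attains its norm, and it can do so only at times $t<\tau$. For $N\ge\tau$, truncation therefore preserves the norm. For $N<\tau$, we have $1\ge q_k\ge Q(k-1)=1$.

The Blaschke product of the poles and its group delay are

$$B(z):=\prod_{j=1}^m\frac{z-\lambda_j}{1-\bar\lambda_jz}=\sum_{n\ge0}\beta_nz^n,\qquad G(\theta):=\frac{d}{d\theta}\arg B(e^{i\theta})=\sum_{j=1}^m\frac{1-|\lambda_j|^2}{|e^{i\theta}-\lambda_j|^2}.$$

By the Cayley–Hamilton theorem, $B(A)=0$. We set

$$\Gamma:=\max_\theta G(\theta),\qquad d_j:=\frac{1+|\lambda_j|}{1-|\lambda_j|},\qquad W:=\Big(\sum_{j=1}^m d_j^3\Big)^{1/3}.$$

Then $W\ge1$ and $m\le\Gamma\le\sum_jd_j\le m^{2/3}W$. For non-negative poles, $\Gamma=G(0)=\sum_jd_j$.

### 2.4 Variation bounding and total positivity

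Let $S(f)$ be the number of sign changes of $f$, with zeros ignored. For $X\in\mathbb R^{m\times n}$, we write $X\in\mathrm{SC}_m$ if no two $m$-minors have opposite signs, and $X\in\mathrm{SSC}_m$ if, in addition, none vanishes.

**Lemma 3.** *Let $X\in\mathbb R^{m\times n}$ have rank $m$.*

*i. $X\in\mathrm{SC}_m$ if and only if $S(X^{\mathsf T}c)\le m-1$ for all $c$.*

*ii. If $X\in\mathrm{SSC}_m$, then every non-zero $\sigma\in\ker X$ has $S(\sigma)\ge m$.*

*iii. If $H$ is tridiagonal with positive sub- and superdiagonal, then all minors of $e^{H}$ are positive.*

For (i), see [14, Chapter 5] or [1, Lemma 2], and for (iii), see [15]. If (ii) failed, the support of $\sigma$ could be split into $m$ consecutive blocks of constant sign. The sums of $\sigma_kXe_k$ over these blocks would add up to zero, although their determinant is non-zero by multilinearity.

If $(A,b)$ is controllable with positive poles, then $\mathcal C^N(A,b)\in\mathrm{SSC}_m$, because a non-zero real exponential polynomial of order $m$ has at most $m-1$ real zeros.

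## 3 Main results

We first determine the shape of $\mathcal F$ for the general matrices of [1]. We then determine its position for system matrices.

### 3.1 Exact Failure Condition

For $J\subset(1:n)$, let $p_k^J:=\inf\{\|w\|_1:V_Jw=v_k\}$, with $\inf\emptyset=\infty$. The test (1) corresponds to $J=(1:m)$. The following lemma says that an optimal basis remains optimal within a gap. Foucart [12] uses a similar observation for Chebyshev spaces.

**Lemma 4.** *Let $V\in\mathrm{SSC}_m$ and $k\in\mathcal F$. Let $u$ solve (BP) for $y=v_k$ with at most $m$ non-zero entries, and let $J$ be its support and $f$ a certificate. Then $|J|=m$, $J\cap\mathcal F=\emptyset$, and $e_k-u$ alternates in sign on $J\cup\{k\}$. If $I$ is the largest interval that contains $k$ and avoids $J$, then*

$$q_l=f_l=p_l^J\quad\text{for all } l\in I.$$

In general, different parts of $\mathcal F$ may lie in different gaps. Our first main result excludes this.

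**Theorem 1.** *Let $V\in\mathbb R^{m\times n}$ have rank $m<n$. Suppose that $V\in\mathrm{SC}_m$ and that $S(\Delta f)\le m-1$ for all $f\in U$. Then:*

*i. The vector $\mathbf 1-q$ is unimodal. In particular, $\mathcal F$ is an interval, possibly empty.*

*ii. There is a set $J$ of $m$ indices such that $q_k=\min\{1,p_k^J\}$ for all $k$. Thus, column $k$ is absent from all solutions of (BP), for all $y$, if and only if $p_k^J<1$.*

*iii. If any $m$ columns are independent, then one may take the set $J$ of Lemma 4 for any single $k\in\mathcal F$.*

The assumptions are those of [1, Theorem 4], except that the first $m$ columns need not be independent. In case (iii), once one unusable column is known, a single linear program yields a basis that identifies all of them. The assumption on $\Delta f$ cannot be dropped, since $V=[1\ 2\ 1]$ has $\mathcal F=\{1,3\}$.

**Example 1.** Let $v_k=(2^k,2^{-k})^{\mathsf T}$ and $n\ge3$. Both Theorem 1 and [1, Theorem 4] apply. The first row shows that $p_k\ge1$ for all $k$, so (1) detects nothing. By symmetry, reversing the columns does not help. Yet $v_k=\frac25(v_{k-1}+v_{k+1})$, so $\mathcal F=(2:n-1)$ and $J=\{1,n\}$.

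### 3.2 Failure and Recovery for System Matrices

The next result requires no sign consistency.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every stable controllable pair $(A,b)$ and $V=\mathcal C^N(A,b)$, $N\ge m$.*

*i. For all $k$, it holds that $q_k\le Ce^{-(k-\Gamma)/W}$. In particular, $u^\ast$ does not solve (BP) if $u^\ast_k\neq0$ for some $k\ge\Gamma+CW$.*

*ii. If the indices in the support of $u^\ast$ are at most $\Gamma-CW$ and at least $CW$ apart, then $u^\ast$ is the unique solution of (BP) for $y=Vu^\ast$.*

*Consequently,*

$$|\tau-\Gamma|\le (C+1)W. \tag{3}$$

For poles in a fixed disk of radius less than one, $\Gamma$ has order $m$ and $W$ has order $m^{1/3}$. Item (ii) then covers on the order of $m^{2/3}$ impulses with arbitrary signs and sizes. Taking $C\ge2$, their number never exceeds $m/2$. Hence, if any $m$ columns are independent, $u^\ast$ is also the unique solution of $(\ell_0)$ [16].

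For general $A$, let $\Gamma_s,W_s$ be formed from the poles inside the unit circle, and $\Gamma_u,W_u$ from the reciprocals of those outside. An empty group contributes zeros.

**Corollary 1.** *Let $(A,b)$ be controllable and $V=\mathcal C^N(A,b)$, $N\ge m$. If a pole lies on the unit circle, then $\mathcal F=\emptyset$. Otherwise:*

*i. $k\in\mathcal F$ if $k>\Gamma_s+CW_s$ and $N+1-k>\Gamma_u+CW_u$.*

*ii. $k\notin\mathcal F$ if $k\le\Gamma_s-CW_s$ or $N+1-k\le\Gamma_u-CW_u$.*

### 3.3 Second-Order Law for Positive Poles

For positive poles, which fall under [1, Theorem 3], we can resolve the window in (3). Let $\operatorname{Ai}$ be the Airy function. Let $\mathcal A$ be the space of bounded continuous $f:\mathbb R\to\mathbb R$ such that

$$\int_{\mathbb R} f\cdot(\operatorname{Ai}*a)=0\quad\text{for all } a\in C_c^\infty(0,\infty).$$

The integral exists because $\operatorname{Ai}*a$ is a Schwartz function. Call $y\in\mathbb R$ a *peak point* if $f(y)=\|f\|_\infty=1$ for some $f\in\mathcal A$.

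**Theorem 3.** *There is a largest peak point $-\kappa$, and $0<\kappa<1.02$. For fixed $\delta\in(0,\frac12)$, uniformly over controllable pairs with all poles in $[\delta,1-\delta]$,*

$$\tau=\sum_{j=1}^m d_j-\big(\kappa+o(1)\big)\Big(\frac14\sum_{j=1}^m(d_j^3-d_j)\Big)^{1/3}\qquad\text{as } m\to\infty.$$

The constant $\kappa$ does not depend on how the poles are distributed. Since it is positive, the order of the error in (3) cannot be improved.

## 4 Example – Fuel Optimal Control

By Lemmas 1 and 2, a fuel-optimal input for a stable system vanishes outside the last $\tau$ steps, however long the horizon is. We illustrate this on the two systems of [1, Section 4], with $b=\mathbf 1$ and

(I) $A=\operatorname{diag}(0.98,\,0.97,\,0.96,\,0.95,\,0.94)$,

(II) $A=\operatorname{diag}(0.8,\,0.7,\,0.6,\,0.5,\,0.4)$.

Here $\Gamma=285$ and $\Gamma=24$, respectively. As we have not tracked $C$, we certify failure directly. The polynomial $\prod_j(z^l-\lambda_j^l)$ annihilates $A$, so

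$$Q(5l)\le\prod_{j=1}^5(1+\lambda_j^l)-1.$$

For (I) and $l=54$, the right side is below $0.95$. Thus all columns $k\ge271$ are unusable, whereas (1) detects none up to $N=500$ [1]. For (II) and $l=5$, it is below $0.75$. Thus all columns $k\ge26$ are unusable, whereas (1) detects only $k\ge36$.

The gap becomes unbounded under fast sampling. Suppose that $m\ge2$ and that all poles lie in $[e^{-\mu},1)$ with $\mu\le1/e$. The coefficient of $v_m$ in the expansion of $v_k$ is the complete symmetric polynomial of degree $k-m$ in the poles. Writing $k-1=(m-1)x$, we get

$$p_k\ge\binom{k-1}{m-1}e^{-\mu(k-m)}\ge\big(xe^{-\mu(x-1)}\big)^{m-1}\ge1\quad\text{for } 1\le x\le\mu^{-1}\log(1/\mu).$$

Now let $A=e^{hA_c}$, where $A_c$ has negative real eigenvalues, and let $h\to0$. By (3), $\tau=O(1/h)$, while (1) detects nothing before an index of order $h^{-1}\log(1/h)$. Without an amplitude constraint, the usable part of the horizon therefore stays bounded in physical time.

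## 5 Conclusion

For the matrix class of [1], the columns that basis pursuit cannot use form one interval, which a single basis identifies exactly. For system matrices, the poles locate these columns up to an error of optimal order. For positive poles, the second-order term is universal. We have not computed $\kappa$ or a numerical value of $C$, and we do not know whether $\tau\le\Gamma$ holds for every stable system.

## A Appendix

### A.1 Proof to Lemma 4

By Lemma 1, $J\cap\mathcal F=\emptyset$. Lemma 3(ii), applied to $e_k-u$, gives $|J|=m$ and the alternation. For $l\in I$, the same lemma shows that $w=V_J^{-1}v_l$ has the signs of $u$ on $J$. Hence

$$q_l\ge f_l=\sum_{j\in J}w_jf_j=\|w\|_1\ge q_l.\qquad\square$$

### A.2 Proof to Theorem 1

If $\mathbf 1\in U$, then $q=\mathbf 1$ and all claims are trivial. Otherwise, $V\Delta^{\mathsf T}$ has rank $m$ and lies in $\mathrm{SC}_m$. In Steps 1–4, we assume that $V$ and $V\Delta^{\mathsf T}$ both lie in $\mathrm{SSC}_m$.

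*Step 1: Exchange of one node.* If $\sigma\in\ker V$ has sum zero, then its vector of partial sums lies in $\ker V\Delta^{\mathsf T}$. For $\sigma\ne0$, these partial sums therefore change sign at least $m$ times.

A *tuple* is a sequence $x=(x_0<\dots<x_m)$ in $(1:n)$. A non-zero kernel vector supported on $x$ has non-zero sum, as otherwise its partial sums would change sign at most $m-1$ times. Let $\sigma^x$ be the one with sum $1$. Its entries $\sigma^x_0,\dots,\sigma^x_m$ at the nodes alternate strictly. Put $P_j(x)=\sigma^x_0+\dots+\sigma^x_j$ and $P_{-1}=0$.

Let $x$ and $x'$ differ only in $x_r<x'_r$. Between consecutive points of $x\cup x'$, the partial sums of $\sigma^x-\sigma^{x'}$ take the $m+1$ values

$$P_j(x)-P_j(x')\ \ (0\le j<r),\qquad P_r(x)-P_{r-1}(x'),\qquad P_j(x)-P_j(x')\ \ (r\le j<m). \tag{4}$$

These values must alternate strictly, and hence so do the $m+2$ entries of $\sigma^x-\sigma^{x'}$. In particular, $\sigma^x_r$ and $\sigma^{x'}_r$ have the same sign, which is also that of the middle value in (4). Any two tuples are connected by such moves. Thus $\epsilon_j:=\operatorname{sign}\sigma^x_j$ does not depend on $x$, and the values (4) have signs $\epsilon_0,\dots,\epsilon_m$.

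It follows that $\epsilon_jP_j$, $0\le j<m$, decreases when a node of index at most $j$ moves left or a node of larger index moves right. It is therefore smallest at the tuple $z^j$ formed by the first $j+1$ and the last $m-j$ elements of $(1:n)$. The tuples $z^r$ and $z^{r-1}$ differ at most in node $r$. The middle value in (4) gives $\epsilon_r(P_r(z^r)-P_{r-1}(z^{r-1}))>0$, which also holds if they coincide. Hence

$$\epsilon_r\big(P_r(x)-P_{r-1}(x')\big)>0\quad\text{for all tuples } x,x' \text{ and } 0<r<m. \tag{5}$$

*Step 2: All failures occupy the same position.* For a vector $\sigma$ with sum $1$,

$$\sigma_t>\sum_{s\ne t}|\sigma_s|\iff\sum_{s\ne t}\sigma_s^+<\tfrac12. \tag{6}$$

For $k\in\mathcal F$, take $u,J,f$ as in Lemma 4, and write $x=J\cup\{k\}$ with $k=x_i$. Then $\sigma^x$ is a positive multiple of $e_k-u$, so

$$\epsilon_i=1,\qquad \sum_{j\ne i}(\sigma^x_j)^+<\tfrac12,\qquad f_{x_j}=-\epsilon_j\quad(j\ne i). \tag{7}$$

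Suppose that another element of $\mathcal F$ has tuple $x'$ and position $i'>i$. By parity, $i'\ge i+2$. Then (7) gives $P_i(x')<\frac12<P_{i+1}(x)$, which contradicts (5) for $r=i+1$. Thus $i$ is the same for all elements of $\mathcal F$.

*Step 3: $\mathcal F$ is an interval.* By linear programming duality,

$$\mu(t):=\min\Big\{\sum_{s\ne t}\sigma_s^+:V\sigma=0,\ \mathbf 1^{\mathsf T}\sigma=1\Big\}=\max\{c:\phi\in c\mathbf 1+U,\ 0\le\phi\le1,\ \phi_t=0\}.$$

The minimum is attained at a basic solution, hence at some $\sigma^x$. By (6), $t\in\mathcal F$ if and only if $\mu(t)<\frac12$.

Suppose that $k<l$ lie in $\mathcal F$ and that $M:=\max_{k\le t\le l}\mu(t)\ge\frac12$. Let $\phi$ be dual optimal for a maximizing $t$. At every zero of $\phi$, we have $\mu\ge M$. The maximal run $(a:b)$ of zeros around $t$ therefore lies strictly between $k$ and $l$, and $\phi$ is optimal for both $\mu(a)$ and $\mu(b)$.

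Call a node $x_j$ of a tuple *tight* if $\phi_{x_j}=(1+\epsilon_j)/2$. Complementary slackness for $\mu(a)$ yields a tuple $x$ whose nodes are all tight, except possibly a node $x_j=a$ with $\epsilon_j=1$. In that case, its neighbouring nodes are zeros of $\phi$, and we replace $x_j$ by $a-1$, where $\phi$ is positive. In either case,

$$\epsilon_j(\phi_{x_j}-\phi_{x_{j-1}})>0,\qquad j\in(1:m).$$

Since $S(\Delta\phi)\le m-1$, the non-zero entries of $\Delta\phi$ form exactly $m$ blocks, with signs $\epsilon_1,\dots,\epsilon_m$. Choose $1=s_0<\dots<s_m=n$ separating these blocks, so that $\epsilon_j\phi$ is non-decreasing on $(s_{j-1}:s_j)$. As $\phi$ is positive on both sides of $(a:b)$, we may take $s_r=a$ for some $0<r<m$ with $\epsilon_r=-1$.

An increment from block $j$ occurs between $x_{j-1}$ and $x_j$. Hence $s_{j-1}<x_j<s_{j+1}$ whenever these are defined, and so $\epsilon_j\phi_{s_j}\ge\epsilon_j\phi_{x_j}$. Thus $s_j$ is tight whenever $x_j$ is. The exceptional node $a-1$ can only have index $r-1$. Repeating the argument with $\mu(b)$, the exceptional node is $b+1$ and can only have index $r+1$. Therefore all $s_j$ are tight, and

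$$M=\phi^{\mathsf T}\sigma^s=\sum_j(\sigma^s_j)^+\ge1.$$

By parity, $i\ne r$. If $i>r$, take the tuple $x$ and certificate $f$ that Step 2 attaches to $k$, and consider the points

$$x_0<\dots<x_r<s_r<\dots<s_m.$$

If $i<r$, take those attached to $l$, and consider the points

$$s_0<\dots<s_r<x_r<\dots<x_m.$$

The vector $g=\mathbf 1-2\phi-f$ satisfies $\epsilon_jg_{s_j}\le0$ for all $j$ and, by (7), $\epsilon_jg_{x_j}\ge0$ for $j\ne i$. So $g$ alternates weakly on these $m+2$ points.

Let $z,z'$ be the tuples obtained by deleting the last and the second-to-last point. Then $g^{\mathsf T}\sigma^z=g^{\mathsf T}\sigma^{z'}=1-2M$. Since $\sigma^z-\sigma^{z'}$ alternates strictly and is orthogonal to $g$, the vector $g$ vanishes at all $m+2$ points. This gives $1-2M=0$, contradicting $M\ge1$.

*Step 4: Items (i) and (ii) in the strict case.* Both are trivial if $\mathcal F=\emptyset$. Otherwise, apply Lemma 4. The interval $\mathcal F$ avoids $J$, so it lies in $I$. Together with $p^J_k\ge q_k$, this gives (ii).

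Suppose that $t_1<t_2<t_3$ and $q_{t_2}>\max\{q_{t_1},q_{t_3}\}$. Then all three indices lie in $\mathcal F$, where $f=q<1$. The values of $f$ on $J\cup\{t_1,t_2,t_3\}$ alternately rise and fall, so $S(\Delta f)\ge m+1$, which is impossible. Hence

$$q_{t_2}\le\max\{q_{t_1},q_{t_3}\}\quad\text{for all } t_1<t_2<t_3, \tag{8}$$

which is equivalent to (i).

*Step 5: The general case.* For $\eta>0$, let $V_\eta=Ve^{-\eta\Delta^{\mathsf T}\Delta}$. Then $V_\eta\Delta^{\mathsf T}=V\Delta^{\mathsf T}e^{-\eta\Delta\Delta^{\mathsf T}}$. Both matrices lie in $\mathrm{SSC}_m$ by Lemma 3(iii) and the Cauchy–Binet formula.

The quantity $q_k=\max_{\|c\|_2=1}c^{\mathsf T}v_k/\|V^{\mathsf T}c\|_\infty$ is continuous at matrices of rank $m$, so (8) persists as $\eta\to0$. Along a subsequence, $J$ is constant, and for each $k\in\mathcal F$ the bounded optimal coefficient vectors on $J$ converge. This gives (ii). Item (iii) follows from (i) and Lemma 4. $\square$

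### A.3 Proof to Theorem 2(i)

From here on, $i$ is the imaginary unit. Define

$$\rho(x):=\frac{\Gamma-G(x/W)}{W}.$$

This function is non-negative on $\mathbb R$ and has period $2\pi W$. Integrals and $L^p$ norms in $x$ are taken over one period.

*Step 1: Estimates for $\rho$.* The group delay extends analytically as

$$G(\theta)=\sum_j\Big(\frac1{1-\bar\lambda_je^{i\theta}}+\frac1{1-\lambda_je^{-i\theta}}-1\Big).$$

Let $|\operatorname{Im}\theta|\le1/W$, and let $\xi$ be $\bar\lambda_je^{i\theta}$ or $\lambda_je^{-i\theta}$. Since $|\lambda_j|\le e^{-2/d_j}$ and $W\ge d_j$, we have $1-|\xi|\ge1/(2d_j)$. The second and third $\theta$-derivatives of $1/(1-\xi)$ are at most $C|1-\xi|^{-3}$ and $C|1-\xi|^{-4}$ in modulus. Moreover, $|1-\xi|^{-2}$ has integral $2\pi/(1-|\xi|^2)$ over a period. Summing over $j$ and rescaling gives

$$|\rho''(x+i\eta)|\le C,\qquad \int|\rho'''(x+i\eta)|\,dx\le C\qquad(|\eta|\le1). \tag{9}$$

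We claim that, on the real line,

$$\int\frac{(\rho')^4}{(1+\rho)^4}\le\int\frac{(\rho'')^2}{(1+\rho)^2}\le C. \tag{10}$$

Integration by parts turns the left side into $\int(\rho')^2\rho''(1+\rho)^{-3}$, so the first inequality follows from Cauchy–Schwarz.

For the second, let $n(\varepsilon)$ be the number of arcs of $\{|\rho''|>\varepsilon\}$ in one period. As $\rho''$ has a zero, Banach's indicatrix formula gives $\int_0^\infty n(\varepsilon)\,d\varepsilon\le\int|\rho'''|\le C$. On each arc, $\rho(x)\ge\frac\varepsilon2(x-x_0)^2$. Here $x_0$ is the minimizer of $\rho$ on the closed arc if $\rho''>0$, and the endpoint nearest to $x$ if $\rho''<0$. The integral of $(1+\rho)^{-1}$ over each arc is thus at most $C\varepsilon^{-1/2}$, and

$$\int\frac{(\rho'')^2}{1+\rho}=\int_0^{C}2\varepsilon\int_{\{|\rho''|>\varepsilon\}}\frac{dx}{1+\rho}\,d\varepsilon\le C\int_0^C\varepsilon^{1/2}n(\varepsilon)\,d\varepsilon\le C.$$

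*Step 2: A representation of $A^t$.* Fix a smooth $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Since $\chi(s)e^s$ is a Schwartz function, there is a Schwartz function $K$ with

$$\chi(s)=\int_{\mathbb R}K(\omega)e^{is\zeta}\,d\omega,\qquad \zeta:=\omega+i. \tag{11}$$

For an integer $t\ge0$, expand $z^t/B(z)=\sum_{n\in\mathbb Z}\gamma_nz^n$ in $|z|>\max_j|\lambda_j|$. This region contains the circle $|z|=e^{-1/W}$. On the unit circle, set

$$\nu(z):=B(z)\sum_n\chi(n/W)\gamma_nz^n=z^t-B(z)\sum_{n>0}\big(1-\chi(n/W)\big)\gamma_nz^n.$$

This is an absolutely convergent power series $\sum_{n\ge0}\nu_nz^n$, and $\nu(A)=A^t$. Hence $Q(t)\le\sum|\nu_n|$. Put $R(x):=e^{-itx/W}\nu(e^{ix/W})$. Cauchy–Schwarz with the weights $1+(n-t)^2/W^2$ and Parseval's identity give

$$\sum_n|\nu_n|\le C\big(\|R\|_{L^2}+\|R'\|_{L^2}\big). \tag{12}$$

Let $y:=(t-\Gamma)/W$. At $z=e^{ix/W}$, the logarithmic $x$-derivative of $z^t/B(z)$ equals $i(y+\rho(x))$. Inserting (11) therefore yields

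$$R(x)=\int_{\mathbb R}K(\omega)e^{iy\zeta}e^{i\Phi}\,d\omega,\qquad \Phi:=\int_0^\zeta\rho(x+\xi)\,d\xi. \tag{13}$$

*Step 3: Size of the integrand.* Integrating along $0\to\omega\to\zeta$ and using (9), we get $|e^{i\Phi}|\le Ce^{-\rho(x+\omega)}$. Since $\rho\ge0$ and $|\rho''|\le C$, Glaeser's inequality gives $(\rho')^2\le C\rho$. Taylor's formula then shows that $1+\rho(x)\le C|\zeta|^2(1+\rho(x+\omega))$. Writing $\rho,\rho'$ for the values at $x$, we obtain

$$D:=\max\{|e^{i\Phi}|,|e^{i\rho\zeta}|\}\le C|\zeta|^4(1+\rho)^{-2}. \tag{14}$$

*Step 4: Cancellation.* Let $M:=\int_0^1|\rho''(x+s\zeta)|\,ds\le C$. By Taylor's formula,

$$|\Phi-\rho\zeta-\tfrac12\rho'\zeta^2|\le|\zeta|^3M,\qquad|\partial_x\Phi-\rho'\zeta|\le|\zeta|^2M.$$

On the segment from $i\rho\zeta$ to $i\Phi$, the exponential has modulus at most $D$. Expanding it there gives

$$\big|e^{i\Phi}-e^{i\rho\zeta}(1+\tfrac i2\rho'\zeta^2)\big|+\big|\partial_xe^{i\Phi}-i\rho'\zeta e^{i\rho\zeta}\big|\le CD|\zeta|^6\big((\rho')^2+M\big).$$

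Suppose that $y\ge1$. Against $K(\omega)e^{iy\zeta}$, the subtracted terms integrate to combinations of $\chi,\chi',\chi''$ at $y+\rho\ge1$, all of which vanish. Thus

$$|R|+|R'|\le Ce^{-y}\int_{\mathbb R}|K(\omega)||\zeta|^{10}\,\frac{(\rho')^2+M}{(1+\rho)^2}\,d\omega.$$

By (9), for $0\le s\le1$ the function $\rho''(\cdot+s\zeta)-\rho''$ is bounded by $C$ and has $L^1$ norm at most $C|\zeta|$. Together with (10), this bounds the $L^2$ norm of the fraction by $C|\zeta|^{1/2}$. Minkowski's inequality and (12) give $Q(t)\le Ce^{-y}$. For $y<1$, this bound follows from $Q\le1$. Lemma 2 completes the proof. $\square$

### A.4 Proof to Theorem 2(ii)

Let $\theta_0$ maximize $G$, and put $\psi(\theta):=\int_0^\theta(G(\theta_0+\xi)-\Gamma)\,d\xi$. For $L>0$ and a bounded function $a$, define

$$(\mathcal K_La)(s):=\frac1{B(e^{i\theta_0})}\sum_{n\ge0}\beta_ne^{in\theta_0}\,a\Big(s-\frac{n-\Gamma}L\Big).$$

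If $a(s)=\int\hat a(\omega)e^{-is\omega}d\omega$ is a Schwartz function, then

$$(\mathcal K_La)(s)=\int\hat a(\omega)e^{i\psi(\omega/L)}e^{-is\omega}\,d\omega. \tag{15}$$

The sequence $(\beta_{t+1})_{t\ge0}$ satisfies the recurrence given by the characteristic polynomial of $A$. By controllability, it lies in $U_\infty$, as do its left shifts. If $a$ vanishes on $[c,\infty)$ and $t_0\le\Gamma-cL$, then the following sequence is a convergent combination of these shifts:

$$\Big(e^{-it\theta_0}(\mathcal K_La)\big(\tfrac{t-t_0}L\big)\Big)_{t\ge0}\in U_\infty+iU_\infty. \tag{16}$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $[-1,1]$, that equals $1$ only at $0$ and has $\varphi''(0)<0$. Let $h=\mathcal K_L\varphi$ and $\varepsilon=(W/L)^3\le1$. We have $\psi(0)=\psi'(0)=\psi''(0)=0$ and, by (9), $|\psi'''|\le CW^3$. Hence $e^{i\psi(\omega/L)}-1$ and its first two derivatives are bounded by $C\varepsilon(1+|\omega|)^4$. Two integrations by parts in (15) give

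$$|h^{(r)}(s)-\varphi^{(r)}(s)|\le\frac{C\varepsilon}{1+s^2},\qquad r\in(0:3). \tag{17}$$

Let $u^\ast$ be supported on indices $t_j+1$, where the $t_j$ are at most $\Gamma-L$ and at least $2L$ apart. Put $s_j=t_j/L$ and $\eta_j=e^{it_j\theta_0}\operatorname{sign}u^\ast_{t_j+1}$. As in [11], we seek

$$g(s)=\sum_j\big(a_jh(s-s_j)+b_jh'(s-s_j)\big)\quad\text{with}\quad g(s_j)=\eta_j,\quad g'(s_j)=0.$$

With $\varphi$ in place of $h$, this linear system is diagonal, with entries $1$ and $\varphi''(0)$. By (17) and the separation, the actual system differs from it by at most $C\varepsilon$ in the row-sum norm. For small $\varepsilon$, it therefore has a solution with $|a_j-\eta_j|+|b_j|\le C\varepsilon$.

It follows that $g-\sum_j\eta_j\varphi(\cdot-s_j)$ and its first two derivatives are bounded by $C\varepsilon$. Now fix $\varepsilon$ as a sufficiently small absolute constant. Then $|g|^2$ is strictly concave in a fixed neighbourhood of each $s_j$ and is less than $1$ outside these neighbourhoods. Since $g'(s_j)=0$, we get $|g(s)|<1$ for all $s\notin\{s_j\}$.

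By (16), applied to $\varphi$ and $\varphi'$, the sequence $f(t)=\operatorname{Re}(e^{-it\theta_0}g(t/L))$ lies in $U_\infty$. It is a certificate for $u^\ast$ with $|f|<1$ off the support. The construction realizes every sign pattern, so the columns on the support are independent. Hence $u^\ast$ is the unique solution. Finally, (3) follows from (i) and from (ii) with $u^\ast=e_k$. $\square$

### A.5 Proof to Corollary 1

If $\lambda$ is a pole with $|\lambda|=1$, then $(\operatorname{Re}\lambda^{l-k})_l\in U$ shows that $q_k=1$.

Otherwise, split the system into its stable and unstable parts $(A_s,b_s)$ and $(A_u,b_u)$. The space $U$ contains the rows of $\mathcal C^N(A_s,b_s)$ and the reversed rows of $\mathcal C^N(A_u^{-1},b_u)$. Thus (2) and (3) give (ii).

By Theorem 2(i) and Lemma 1, there are integers $t_s\le\Gamma_s+CW_s$ and $t_u\le\Gamma_u+CW_u$ with

$$A_s^{t_s}b_s=P_s(A_s)b_s,\qquad A_u^{-t_u}b_u=P_u(A_u^{-1})b_u.$$

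Here $P_s,P_u$ are polynomials of degree less than $t_s,t_u$, whose coefficients have $\ell_1$ norm at most $\frac13$. For an empty part, take exponent and polynomial equal to zero.

The polynomial $P(z)=(z^{t_s}-P_s(z))(1-z^{t_u}P_u(1/z))$ has degree at most $t_s+t_u$ and satisfies $P(A)b=0$. It differs from $z^{t_s}$ by a polynomial of norm at most $\frac79$. Multiplying by $z^{k-1-t_s}$ gives $q_k\le\frac79$ for $t_s<k\le N-t_u$, which proves (i). $\square$

### A.6 Proof to Theorem 3

*Step 1: The space $\mathcal A$.* The map $\mathcal Ka=\operatorname{Ai}*a$ has multiplier $e^{-i\omega^3/3}$ in the convention of (15). It is an automorphism of the Schwartz space whose transpose is its inverse. Hence $\mathcal A$ consists of the bounded continuous $f$ for which the tempered distribution $\alpha=\mathcal K^{-1}f$ is supported in $(-\infty,0]$.

Write $\alpha=g^{(r)}$, where $g$ is continuous, has polynomial growth and vanishes on $[0,\infty)$. Then

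$$f(z)=\int_0^\infty g(-s)\operatorname{Ai}^{(r)}(z+s)\,ds,$$

so $f$ is entire. The standard Airy asymptotics [17] give

$$|\operatorname{Ai}^{(r)}(z)|\le C_r(1+|z|)^r\big|e^{-\frac23z^{3/2}}\big|,\qquad|\arg z|\le\pi.$$

The function $\operatorname{Re}(z+s)^{3/2}$ is non-decreasing in $s$, with slope at least $1$ for $s\ge|z|+1$. So $f(z)e^{\frac23z^{3/2}}$ has polynomial growth in the plane slit along $(-\infty,0]$, and it is bounded by $\|f\|_\infty$ on the slit. The Phragmén–Lindelöf principle gives

$$|f(y)|\le\|f\|_\infty\, e^{-\frac23y^{3/2}},\qquad y\ge0.$$

Thus no $y>0$ is a peak point. Neither is $0$, since a peak there would force $f(y)=1-O(y^2)$. On the other hand, $\operatorname{Ai}\in\mathcal A$ attains its norm at $-1.018\ldots$. A largest peak point, if it exists, therefore lies in $(-1.02,0)$.

*Step 2: Compactness.* Consider any sequence of systems with poles in $[\delta,1-\delta]$ and $m\to\infty$. Constants may now depend on $\delta$. Put

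$$w:=\Big(\tfrac14\sum_j(d_j^3-d_j)\Big)^{1/3}.$$

Both $w$ and $W$ have order $m^{1/3}$. Further, $\theta_0=0$, $G$ is even, $G''(0)=-2w^3$ and $|G^{(4)}|\le Cm$. Hence $\psi(\omega/w)\to-\omega^3/3$, together with two derivatives and with uniform polynomial bounds. By (15), for every Schwartz function $a$,

$$\sup_s\,(1+s^2)\,|\mathcal K_wa(s)-\mathcal Ka(s)|\to0. \tag{18}$$

Next, repeat Step 2 of A.3 with $z^t(z-1)$ in place of $z^t$. This inserts the factor $e^{i(x+\zeta)/W}-1$ into (13), whose modulus is at most $(|x|+|\zeta|)/W$. For $|x|\le\pi W$, we have $\rho(x)\ge x^2/C$ and $|\partial_x\Phi|\le C(1+|x|)|\zeta|^2$. By (14), the resulting function $R$ satisfies, for every value of $y$,

$$|R|+|R'|\le \frac{Ce^{-y}}{W(1+x^2)}.$$

Thus (12) gives

$$|f(t+1)-f(t)|\le\frac CW\,e^{-(t-\Gamma)/W}\|f\|_\infty,\qquad f\in U_\infty. \tag{19}$$

For large $m$, apply Lemma 4 to $\mathcal C^{m^2}(A,b)$. Here $J\subset(1:\tau)$, and the certificate equals $1$ at $\max J$. By Lemma 2 and its proof, we obtain $T_m\in U_\infty$ with

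$$\|T_m\|_\infty=1,\qquad T_m(t)=Q(t)\quad(\tau-1\le t<m^2).$$

Interpolate $T_m$ linearly. By (3), (19) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $(\tau-\Gamma)/w\to y_\ast$ and $T_m(\Gamma+wy)\to T(y)$ locally uniformly. Then $T(y_\ast)=\|T\|_\infty=1$, and $T$ is non-increasing on $[y_\ast,\infty)$. By Theorem 2(i), $T(y)\to0$ as $y\to\infty$.

*Step 3: $y_\ast$ is a peak point.* Since $B(A)=0$, we have $\sum_n\beta_nT_m(n+l)=0$ for all $l\ge0$. For $a\in C_c^\infty(0,\infty)$, multiply by $a(l/w)/w$ and sum over $l$ to get

$$\frac1w\sum_{t\ge0}T_m(t)\,(\mathcal K_wa)\Big(\frac{t-\Gamma}w\Big)=0.$$

By (18) and dominated convergence, $\int T\cdot\mathcal Ka=0$. So $T\in\mathcal A$, and $y_\ast$ is a peak point. As $T$ is analytic and non-constant, monotonicity gives $T(y)<1$ for all $y>y_\ast$.

*Step 4: $y_\ast$ is the largest peak point.* Let $f=\mathcal K\alpha\in\mathcal A$ with $\|f\|_\infty\le1$. Let $\varphi$ be a smooth probability density with compact support in $(-\infty,0)$. The function

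$$a:=\alpha*\varphi=f*\mathcal K^{-1}\varphi$$

is bounded and vanishes on $[0,\infty)$. By (16), the sequence $(\mathcal K_wa)((t-\Gamma)/w)$ lies in $U_\infty$. By (18),

$$\mathcal K_wa=f*\mathcal K_w\mathcal K^{-1}\varphi\to f*\varphi\quad\text{uniformly.}$$

Hence, for $y>y_\ast$,

$$|(f*\varphi)(y)|\le\lim Q(\lfloor\Gamma+wy\rfloor)=T(y).$$

Shrinking the support of $\varphi$ to $0$ gives $|f(y)|\le T(y)<1$.

Thus $y_\ast$ is the largest peak point $-\kappa$, and Step 1 gives $0<\kappa<1.02$. The limit depends neither on the subsequence nor on the sequence of systems, so $(\tau-\Gamma)/w\to-\kappa$ uniformly. $\square$
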